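\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tolerant Hamiltonian Testing Can Miss the Heisenberg Limit Even with Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

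\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the evolution time needed to decide whether an unknown $n$-qubit Hamiltonian with $\norm{H}_\infty\le1$ is $\eps_1$-close to having Pauli dimensionality $k$ or $\eps_2$-far from it, in normalized Frobenius norm. For $\eps_2\le1/32$ and $n>k\ge C\log(1/(\eps_2-\eps_1))$, it is $\Theta(k/(\eps_2-\eps_1)^2)$ with forward evolution and $\wt\Theta(k\eps_2/(\eps_2-\eps_1)^2)$ with time reversal. In this range, time reversal does not improve the dependence on the gap. At constant $\eps_2$, non-adaptive Bell sampling is within a constant factor of every algorithm with inverse and controlled evolution.

The upper bounds also hold for $k$-juntas. So do the lower bounds, up to a factor subpolynomial in $\eps_2/(\eps_2-\eps_1)$, when this ratio and $k$ are large enough and $n\ge2k$.

We prove the lower bounds by combining query lower bounds for noisy parities with a general dilution theorem. It turns any decision problem of quantum query complexity $Q$ into a problem about random Hamiltonians of typical normalized Frobenius norm $O(\eps)$ that needs forward evolution time $\Omega(Q/\eps^2)$.
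\end{abstract}

\section{Introduction}
A closed system of $n$ qubits is governed by a Hermitian matrix $H$, its Hamiltonian. An experiment does not see $H$ directly. It prepares a state, lets the system apply $e^{-iHt}$ for chosen times $t$, applies gates of its own in between, and measures. The cost of the experiment is its total evolution time.

Hamiltonian property testing~\cite{BCO} asks how cheaply such experiments can check that $H$ has some structure. A \emph{tolerant} tester must accept if $H$ is within $\eps_1$ of having the property and reject if it is at least $\eps_2$ away, in normalized Frobenius norm. We consider two properties studied by Kale and Kallaugher~\cite{KK}. A Hamiltonian is a \emph{$k$-junta} if it acts on at most $k$ qubits. It has \emph{Pauli dimensionality $k$} if its Pauli terms lie in a group with $k$ generators, up to phases. Equivalently, it commutes with $2n-k$ independent Pauli operators, so a tolerant tester for this property detects approximate Pauli symmetries.

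\subsection{The Tolerance Gap}
Estimating a quantity to precision $\eps$ by sampling costs $1/\eps^2$. Coherent algorithms can often reduce this to the \emph{Heisenberg limit} $1/\eps$. In Frobenius-norm testing, the known obstacle to doing so is that experiments only run forward in time. If $t<0$ is allowed, then certification takes time $O(1/(\eps_2-\eps_1))$~\cite{GJW} and non-tolerant locality testing takes time $O(1/\eps)$~\cite{KL}. If it is not, both need time $\Omega(1/\eps^2)$ in large dimension~\cite{GLZ,ACC}, as does amplitude estimation~\cite{TW}.

For juntas and Pauli dimensionality, \cite{KK} gave forward-only testers with evolution time $\wt O(k/(\eps_2-\eps_1)^2)$. Their lower bound, for large $n$, is $\Omega(1/(\eps_2(\eps_2-\eps_1)))$. It does not grow with $k$, it does not cover time reversal, and at fixed $\eps_2$ it allows Heisenberg scaling in the gap. Moreover, with time reversal, amplitude estimation checks any \emph{one} candidate group at the Heisenberg limit. One might therefore expect the quadratic dependence on the gap to be removable. We show that it is not.

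\subsection{Our Results}
Throughout, $\norm H_\infty\le1$, testers err with probability at most $1/3$, and $C,c>0$ denote large and small absolute constants.

\begin{theorem}[Informal version of Theorems~\ref{thm:forward}, \ref{thm:reverse} and~\ref{thm:dim}]\label{thm:main}
Let $0\le\eps_1<\eps_2\le1/32$ and $n>k\ge C\log\frac1{\eps_2-\eps_1}$. The optimal total evolution time for $(\eps_1,\eps_2)$-tolerant testing of Pauli dimensionality $k$ is
\[
\Theta\left(\frac{k}{(\eps_2-\eps_1)^2}\right)\ \text{with forward evolution,}\qquad
\wt\Theta\left(\frac{k\,\eps_2}{(\eps_2-\eps_1)^2}\right)\ \text{with time reversal.}
\]
Neither lower bound loses a logarithmic factor, and both allow controlled evolution.
\end{theorem}

Thus time reversal saves a factor of about $1/\eps_2$, however small the gap is. For fixed $a>0$, no tester for all $k$ runs in time $2^{o(k)}/(\eps_2-\eps_1)^{2-a}$. We know of no earlier lower bound that excludes Heisenberg scaling for a Frobenius-norm Hamiltonian testing problem with time reversal. The closest is the $\Omega(\eps^{-p/2})$ bound of~\cite{ACC} for certification in the Schatten $p$-norm, where time reversal still gives a quadratic speedup. The forward bound is also new in the non-tolerant case, where it reads $\Theta(k/\eps^2)$.

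\begin{theorem}[Informal version of Theorems~\ref{thm:forward}, \ref{thm:reverse} and~\ref{thm:junta}]
The upper bounds of Theorem~\ref{thm:main} hold for $k$-juntas. Let $\rho=1-\eps_1^2/\eps_2^2$. If $\eps_2\le1/32$, $\rho\le c$, $n\ge2k$ and $k\ge2^{C\sqrt{\log(1/\rho)}}+C\log(1/\eps_2)$, then the lower bounds hold up to a factor $2^{O(\sqrt{\log(1/\rho)})}$.
\end{theorem}

Our forward tester measures Choi states of $e^{-iHj}$ at integer times $j$, without adaptivity. It improves the $\wt O(k/(\eps_2(\eps_2-\eps_1)^3))$ queries of~\cite{KK} to $O(k/(\eps_2-\eps_1)^2)$.

Our tester with time reversal also applies to Boolean functions. Chen~\cite{Chen} gave an $\wt O(k/\eps)$-query quantum algorithm for distinguishing functions $a\eps$-close to Fourier dimension $k$ from functions $\eps$-far from it, for fixed $a<1/2$. He asked whether the dependence on $\eps$ can be improved to that of his non-tolerant tester, $1/\sqrt\eps$. A bound of $\wt O(k(1+ak)/\sqrt\eps)$ is reported in~\cite[Section 10.4.3]{Sen}. We obtain $\wt O(k/\sqrt\eps)$ (Corollary~\ref{cor:boolean}).

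The lower bounds pass through a general theorem that converts query complexity into evolution time.

\begin{theorem}[Informal version of Theorem~\ref{thm:dilution}]
Encode a string $x$ as $\sum_uh_u\kb uu\otimes B(x_u)$, where the $B(\sigma)$ are projectors and the $h_u$ are independent draws from a certain bounded distribution with variance $\alpha^2\le1/16$. Computing a Boolean-valued function $F(x)$ then takes forward evolution time $\Omega(Q(F)/\alpha^2)$, where $Q$ is quantum query complexity. With time reversal it takes time $\Omega(Q(F)/\alpha)$.
\end{theorem}

The results of~\cite{GLZ,ACC} show that it costs $1/\alpha^2$ to tell a similar random Hamiltonian from zero. Our theorem shows that this cost is paid once for every query.

We do not restrict computation that is independent of $H$. Some condition relating $k$ to the gap is needed in Theorem~\ref{thm:main}, since for $n=k+1$ one can learn $H$ in time $2^{O(k)}/(\eps_2-\eps_1)$ (see~\cite{GLZ}). We leave open the polylogarithmic factor with time reversal and the subpolynomial factor for juntas.

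\subsection{Organization}
Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:core} proves two query lower bounds and the dilution theorem. Section~\ref{sec:testing} gives the testers, and Section~\ref{sec:lower} derives the lower bounds for testing.

\section{Technical Overview}\label{sec:overview}
\subsection{From Noisy Parities to Evolution Time}
Our hard instances have the form
\[
H=\sum_uh_u\kb uu\otimes\frac{I+Z^{x_u}}2,\qquad x_u\in\F_2^m .
\]
The distance of $H$ from having low Pauli dimensionality measures how many of the $x_u$ fit in one hyperplane. We take the $x_u$ either uniform or biased by $\eta\approx(\eps_2-\eps_1)/\eps_2$ towards a hidden hyperplane $s^\perp$. We must show that this needs $\Omega(m/\eta^2)$ quantum queries, although each fixed $s$ can be checked with $O(1/\eta)$.

We use compressed oracles~\cite{Zhandry}, which were used to compare a biased and an unbiased ensemble in~\cite{TW}. We show that the run with hidden $s$ is close to the uniform run, reweighted by the likelihood ratio of the recorded entries. The error at each query is a Fourier coefficient at $s$. By Parseval's identity it is exponentially small on average, as in statistical query lower bounds~\cite{BFJ}.

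The difficulty is that a quantum algorithm can influence which entries are recorded. It can make one likelihood ratio grow by a factor $1+\Omega(\eta)$ per query, which would limit the argument to $m/\eta$ queries. We cap the ratios and prove that their capped second moment, averaged over $s$, grows by only $1+O(\eta^2)$ per query, up to a negligible error.

For juntas the hidden object is a set of qubits, and we use sparse parity constraints as in~\cite{BOT}. These have only bounded independence. It is standard that $2t$-wise independence fools $t$ quantum queries~\cite{BBC,BFNR}. We show that, after noise of correlation $\eta$, it fools $\Omega(t/\eta^2)$ queries once $t\ge C\log(2/\eta)$. Combining bounded independence with noise is a classical technique~\cite{HLV}.

The weights $h_u$ supply a further factor of $1/\eps_2^2$. We purify each $h_u$ as a vacuum state coupled with strength $\alpha$ to a half-infinite chain. The adversary progress measure~\cite{HLS} changes at rate $\alpha$ times the amplitude on the coupled state of the chain. Under forward evolution, excitations travel away along the chain, so this amplitude is $O(\alpha)$ on average. We prove this with a commutator inequality in the style of Kato~\cite{Kato}. The idea of adding an operator on the purifying register to an adversary argument comes from~\cite{GLZ}.

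\subsection{Matching Testers}
The norm estimator of~\cite{KK} writes $x^2/2$ as a cosine series. We observe that the same series gives the weight of $H$ outside every subgroup at once. Pooling the samples into blocks then removes the last logarithm from uniform convergence.

With time reversal, we feed Pauli samples to a streaming sparsifier that stores few of them, and use amplitude amplification to skip the rest. The sparsifier is built from known ideas: Karger's counting argument~\cite{Karger}, its versions for matroids and codes~\cite{Quanrud,KPS1}, and repeated removal of spanning sets~\cite{KPS2}. Apers and de Wolf~\cite{AdW} sped up graph sparsification in a similar way. We give the full proof, as we need a version that works from a sampler.

\section{Preliminaries}\label{sec:prelim}
\subsection{Testing problems}
Let $\Pn\cong\F_2^{2n}$ be the Pauli strings modulo phases. For $A=\sum_P\wh A(P)P$, write $\norm A_2^2=\sum_P|\wh A(P)|^2$. The \emph{tail weight} of a set $G\subseteq\Pn$ is $T_A(G)=\sum_{P\notin G}|\wh A(P)|^2$. \emph{Bell sampling} from a unitary $U$ measures its Choi state in the Bell basis, and returns $P$ with probability $|\wh U(P)|^2$.

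Let $k\ge1$. For Pauli dimensionality, let $\Sc$ be the subgroups of dimension at most $k$. For juntas, let $\Sc$ contain, for each set of at most $k$ qubits, the group of all Paulis on those qubits. The squared distance of $H$ from the property is $\min_{G\in\Sc}T_H(G)$. We always take $0\le\eps_1<\eps_2<1$ and write
\begin{equation}\label{eq:rho}
\rho=1-\eps_1^2/\eps_2^2,\qquad\text{so that}\qquad \eps_2-\eps_1\le\eps_2\rho\le2(\eps_2-\eps_1).
\end{equation}
The notation $\wt O$ hides factors polylogarithmic in $k$ and the inverse accuracy parameters.

Associate a vector over $\F_2$ with each Pauli. For dimensionality it is the Pauli itself, and for juntas it is the indicator of the qubits on which the Pauli acts. In both cases, each $G\in\Sc$ consists of the Paulis whose vectors lie in some subspace of dimension at most $k$.

\begin{fact}\label{fact:vc}
The events $\{B\subseteq G\}$, for $G\in\Sc$, on sets $B$ of Paulis have VC dimension at most $k$.
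\end{fact}
\begin{proof}
If $B_1,\dots,B_d$ are shattered, then the span of the vectors of $B_1\cup\dots\cup B_i$ grows strictly with $i$. The last span has dimension at most $k$.
\end{proof}

\subsection{Access models}\label{sec:model}
As in~\cite{KK}, testers are promised that $H$ is traceless and $\norm H_\infty\le1$. Controlled evolution under such an $H$ can be simulated to any accuracy by uncontrolled evolution with no loss in time~\cite{Zhao}, \cite[Section 4]{KK}. So we may assume that a tester uses no control. It then behaves identically on $H$ and $H+aI$, and is therefore correct on every $H$ with $\norm H_\infty\le1/2$, traceless or not.

For lower bounds we use the following normal form. An algorithm alternates unitaries independent of $H$ with evolutions $e^{-it_j\Lambda_j\otimes H}$, where $t_j\ge0$, and measures at the end. Its total time is $\Tc=\sum_jt_j$. In a \emph{forward} algorithm, each $\Lambda_j$ is a projector on the workspace. With \emph{time reversal}, it is Hermitian with eigenvalues in $\{0,\pm1\}$. By discretizing time and deferring measurements, any adaptive algorithm with worst-case total time $\Tc$ takes this form up to arbitrarily small error~\cite[Section 2.3.1]{GLZ}.

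\subsection{Quantum query tools}
Let $Q(F)$ be the quantum query complexity of $F$ with error $1/3$.

\begin{fact}[Adversary bound~\cite{HLS,LMR}]\label{fact:adv}
Let $\Sigma$ be finite, $\mathcal D\subseteq\Sigma^M$ and $F:\mathcal D\to\{0,1\}$. There is a real symmetric matrix $\Gamma$ indexed by $\mathcal D$, with $\Gamma_{xy}=0$ when $F(x)=F(y)$, such that $\norm\Gamma=\Omega(Q(F))$ and each matrix $(\Gamma_{xy}\mathbf 1[x_u\ne y_u])_{x,y}$ has operator norm at most $1$.
\end{fact}

\begin{fact}[Amplitude amplification and estimation~\cite{BHMT}]\label{fact:aa}
Suppose an event has probability $p$ when $U\ket0$ is measured. Without knowing $p$, we can sample the outcome conditioned on the event with an expected $O(1/\sqrt p)$ uses of $U$ and $U^\dagger$. For $v,\delta\in(0,1]$, we can distinguish $p\le(1-\delta)v$ from $p\ge v$, with error $1/10$, using $O(1/(\delta\sqrt v))$ of them.
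\end{fact}

\subsection{Probability}
We use the inequalities of Hoeffding and McDiarmid, and the following bound. Its case $v=1$ is ordinary additive uniform convergence.

\begin{fact}[\cite{LLS}]\label{fact:uc}
Consider a family of events of VC dimension at most $k$, and let $v,\delta\in(0,1]$. With probability $1-\gamma$, the empirical frequencies in $O((k\log(2/v)+\log(1/\gamma))/(v\delta^2))$ samples estimate the probability $p$ of every event to within $\delta\max\{v,p\}$.
\end{fact}

\section{Query Lower Bounds and Dilution}\label{sec:core}
The \emph{advantage} of an algorithm is the absolute difference between its acceptance probabilities on two input distributions.

\subsection{Noisy Parities}
Let $X=\F_2^m$, $N=2^m-1$, $\chi_s(x)=(-1)^{s\cdot x}$ and $\eta\in(0,1]$. Let $p_0$ be uniform on $X$, and for $s\ne0$ let $p_s=p_0\cdot(1+\eta\chi_s)$. We write $\E_s$ and $\Pr_s$ for averages over a uniform nonzero $s$. A query to $x\in X^M$ maps $\ket{u,z}$ to $\chi_z(x_u)\ket{u,z}$.

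\begin{theorem}\label{thm:lpn}
For every $M$, a $q$-query algorithm distinguishes $p_0^{\otimes M}$ from $\E_sp_s^{\otimes M}$ with advantage at most $Cq\,e^{C\eta^2q}N^{-1/16}$. If $\eta\ge2^{-m/100}$, then advantage $1/4$ requires $q=\Omega(m/\eta^2)$.
\end{theorem}

Set $K=N^{1/8}$. We may assume $q\le N^{1/4}$, as the first bound is otherwise trivial.

A \emph{database} is an element $D\in(X\cup\{\bot\})^M$. For $s\in X$, put $\mu_s(D)=\prod_{u:D_u\ne\bot}p_s(D_u)$ and $L_s=\mu_s/\mu_0$. For a function $\psi$ from databases to the algorithm's Hilbert space, put $\norm\psi_s^2=\sum_D\mu_s(D)\norm{\psi(D)}^2$.

A \emph{fibre} is a basis state $\ket{u,z,w}$ of the algorithm together with a database $D$ with $D_u=\bot$. Write $D+x$ for $D$ with $x$ placed at $u$. The $\ket{u,z,w}$ components of $\psi(D)$ and $\psi(D+x)$ are a scalar $a$ and a function $g(x)$. The fibre contributes $\mu_s(D)(|a|^2+\E_{p_s}|g|^2)$ to $\norm\psi_s^2$. Define $O_s$ on each fibre by
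\[
O_s(a,g)=(\E_{p_s}f_s,\ f_s-\E_{p_s}f_s),\qquad\text{where } f_s=\chi_z\cdot(a+g-\E_{p_s}g).
\]
This is a contraction for $\norm\cdot_s$, and it preserves the norm when $\E_{p_s}g=0$.

Run the algorithm from the empty database with $O_s$ in place of each query. Let $\psi_s^j$ be the result after $j$ queries and the unitary that follows them. By induction, $\psi_s^j$ is supported on databases with at most $j$ entries and has $p_s$-mean zero in each entry. Also, the algorithm's true state on input $x$ is the sum of $\psi_s^j(D)$ over the databases consistent with $x$. The terms for different sets of positions are orthogonal under $p_s^{\otimes M}$. Hence the acceptance probability under $p_s^{\otimes M}$ is $\norm{\Pi\psi_s^q}_s^2$, where $\Pi$ is the accepting projector.

Let $\Phi$ be a function of the multiset of entries of a database. Define
\[
\ip\Phi_j=\sum_D\mu_0(D)\norm{\psi_0^j(D)}^2\Phi(D),\qquad
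\partial\Phi(D)=\big(\E_{x\sim p_0}|\Phi(D+x)-\Phi(D)|^2\big)^{1/2}.
\]
Let $\ip\Phi_j'$ be the average of $\Phi(D)$ over fibres, each weighted by its contribution to $\norm{\psi_0^j}_0^2=1$. These averages refer only to the uniform run. We first bound how quickly they change.

\begin{lemma}\label{lem:drift}
$|\ip\Phi_{j+1}-\ip\Phi_j|\le4\ip{\partial\Phi}_j'$.
\end{lemma}
\begin{proof}
Only the query changes $\ip\Phi$. On a fibre of $\psi_0^j$, let $(a',g')=O_0(a,g)$. Both pairs have the same squared norm $\kappa^2=|a|^2+\E_{p_0}|g|^2$. So the fibre changes $\ip\Phi$ by
\[
\mu_0(D)\,\E_{x\sim p_0}\big[(\Phi(D+x)-\Phi(D))(|g'(x)|^2-|g(x)|^2)\big].
\]
Since $g'-\chi_zg=\chi_za-a'$ is bounded by $2\kappa$, we have $\big||g'|^2-|g|^2\big|\le2\kappa(|g|+|g'|)$. Cauchy--Schwarz bounds the change by $4\kappa^2\mu_0(D)\,\partial\Phi(D)$.
\end{proof}

Next we show that few likelihood ratios come near $K$.

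\begin{lemma}\label{lem:tail}
Let $\tau=\max_{j<q}\ip{\Pr_s[L_s>K/2]}_j'$. Then $\tau\le CK^{-2}e^{C\eta^2q}$.
\end{lemma}
\begin{proof}
If $\eta>1/2$, this follows from $L_s\le2^q$. Otherwise let $\varphi(L)=L^2/(1+L^2/K^2)$ and $\Phi=\E_s\varphi(L_s)$. The function $\varphi$ is increasing and satisfies $\varphi\le K^2$, $\varphi(2L)\le4\varphi(L)$ and $L^2|\varphi''(L)|\le6\varphi(L)$. For $\chi=\pm1$, separating the odd and even parts and applying Taylor's theorem gives
\[
\varphi(L(1+\eta\chi))-\varphi(L)=A(L)\chi+B(L),\qquad|A(L)|\le K^2,\quad|B(L)|\le C\eta^2\varphi(L).
\]
We have $L_s(D+x)=L_s(D)(1+\eta\chi_s(x))$, and the $\chi_s$ are orthonormal. Therefore
\[
\partial\Phi\le K^2/\sqrt N+C\eta^2\Phi .
\]
As $\eta\le1/2$, we also have $\Phi(D)\le4\Phi(D+x)$, so $\ip\Phi'_j\le4\ip\Phi_j$. Lemma~\ref{lem:drift} gives
\[
\ip\Phi_{j+1}\le(1+C\eta^2)\ip\Phi_j+4N^{-1/4}.
\]
Since $\ip\Phi_0\le1$ and $q\le N^{1/4}$, it follows that $\ip\Phi_j\le5e^{C\eta^2q}$. Apply Markov's inequality with $\varphi(K/2)=K^2/5$.
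\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Let $\theta_s=\mathbf 1[L_s\le K]$. We compare $\psi_s^q$ with $\theta_s\psi_0^q$. The algorithm's unitaries commute with $\theta_s$, and $O_s$ is a contraction, so
\[
\norm{\psi_s^q-\theta_s\psi_0^q}_s\le\sum_{j<q}\norm{(O_s\theta_s-\theta_sO_0)\psi_0^j}_s .
\]
We bound the contribution of one fibre $(a,g)$ of $\psi_0^j$ to the square of the $j$th term. Let $\kappa$ be as in Lemma~\ref{lem:drift}.

If $L_s(D)\le K/2$, then $\theta_s=1$ on the whole fibre. Write $\wh g(s)=\E_{p_0}[g\chi_s]$. We have $\E_{p_s}g=\eta\wh g(s)$, so $f_s=f_0-\eta\wh g(s)\chi_z$. Also $\E_{p_s}f_0=\E_{p_0}f_0+\eta\wh{f_0}(s)$. Every entry of $(O_s-O_0)(a,g)$ is therefore at most $2|\wh g(s)|+|\wh{f_0}(s)|$ in absolute value. By Parseval's identity, these $s$ contribute at most $10K\mu_0(D)\kappa^2/N$ to the average over $s$.

If $L_s(D)>K/2$, we use that $\norm{\theta_s\psi}_s^2\le K\norm\psi_0^2$ for every $\psi$. The contribution is then at most $4K\mu_0(D)\kappa^2$. Summing over fibres and queries,
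\begin{equation}\label{eq:approx}
\big(\E_s\norm{\psi_s^q-\theta_s\psi_0^q}_s^2\big)^{1/2}\le q\sqrt{10K/N+4K\tau}.
\end{equation}

Now let $R=\E_s[L_s\theta_s]$, so that
\[
\E_s\norm{\Pi\theta_s\psi_0^q}_s^2=\sum_D\mu_0(D)\norm{\Pi\psi_0^q(D)}^2R(D).
\]
This is within $\ip{|R-1|}_q$ of the acceptance probability on uniform inputs. Adding $x$ to $D$ changes $L_s\theta_s$ by $\eta L_s(D)\chi_s(x)$ if $L_s(D)\le K/2$, and by at most $K$ otherwise. Hence $\partial|R-1|\le\partial R\le K/\sqrt N+K\Pr_s[L_s>K/2]$. Since $R=1$ on the empty database, Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:norm}
\ip{|R-1|}_q\le4q(K/\sqrt N+K\tau).
\end{equation}
By Lemma~\ref{lem:tail}, both~\eqref{eq:approx} and~\eqref{eq:norm} are at most $Cq\,e^{C\eta^2q}N^{-1/16}$, which proves the first claim. If $\eta\ge2^{-m/100}$ and $q\le cm/\eta^2$, this bound is $O(cm\,2^{m/50}e^{Ccm}2^{-m/16})$. That is below $1/4$ for small enough $c$.
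\end{proof}

\subsection{Bounded Independence Plus Noise}
A random string is $2t$-wise independent if any $2t$ or fewer of its bits are jointly uniform.

\begin{theorem}\label{thm:indep}
Let $t\ge2$ and $\eta\in(0,1)$, and let $a\in\{\pm1\}^M$ be $2t$-wise independent. Given $a$, draw independent signs $y_i$ with means $\eta a_i$. An algorithm making $q\le t/(50\eta^2)$ quantum queries distinguishes $y$ from a uniform string with advantage at most $t2^{-t}/\eta$.
\end{theorem}
\begin{proof}
After $j$ queries the state is $\sum_{|S|\le j}y_S\,\wh\psi_j(S)$, where $y_S=\prod_{i\in S}y_i$ and $\sum_S\norm{\wh\psi_j(S)}^2=1$. Put $\bar\eta=\sqrt{1-\eta^2}$ and write $y_i=\eta a_i+\bar\eta\phi_i$. Given $a$, the products $\phi_J$ form an orthonormal basis for functions of $y$. The coordinates of the state in this basis form the vector
\[
\Psi_j(a)=\sum_J\sum_{R:\,R\cap J=\emptyset}\bar\eta^{|J|}\eta^{|R|}a_R\,\wh\psi_j(J\cup R)\otimes\ket J .
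\]
The acceptance probability given $a$ is $\norm{\Pi\Psi_q(a)}^2$.

Regard $\Psi_j$ as a multilinear polynomial in $a$, and let superscripts select degrees. For uniform $a$ and $\ell\in\{t-1,t\}$,
\[
\E\norm{\Psi_j^{=\ell}}^2=\sum_S\norm{\wh\psi_j(S)}^2\binom{|S|}\ell\eta^{2\ell}\bar\eta^{2(|S|-\ell)}\le\Big(\frac{eq\eta^2}\ell\Big)^\ell\le4^{-\ell}.
\]
In the basis $1,\phi_i$, multiplication by $y_i$ is the unitary $\bar\eta X+\eta a_iZ$. So $\Psi_{j+1}=(A_j+B_j(a))\Psi_j$, where $A_j$ is constant and $B_j$ is linear in $a$. For every $a$, the sum is unitary and $\norm{B_j(a)}\le\eta$. Since $B_j$ changes degrees by $\pm1$,
\[
e_j:=(A_j+B_j)\Psi_j^{<t}-\Psi_{j+1}^{<t}=(B_j\Psi_j^{=t-1})^{=t}-(B_j\Psi_j^{=t})^{=t-1}.
\]
For uniform $a$, this gives $\E\norm{e_j}^2\le5\eta^24^{-t}$. But $\norm{e_j}^2$ has degree at most $2t$, so the same bound holds for every $2t$-wise independent $a$. Unitarity gives $\norm{\Psi_q(a)-\Psi_q^{<t}(a)}\le\sum_{j<q}\norm{e_j(a)}$ for each $a$. Under both distributions, therefore,
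\[
\big(\E\norm{\Psi_q-\Psi_q^{<t}}^2\big)^{1/2}\le\delta:=3q\eta2^{-t}.
\]
The value of $\E\norm{\Pi\Psi_q^{<t}}^2$ is also the same under both. So the square roots of the two acceptance probabilities differ by at most $2\delta$, and the advantage is at most $4\delta\le t2^{-t}/\eta$. Finally, $y$ is uniform when $a$ is.
\end{proof}

\subsection{Dilution}
Fix a finite alphabet $\Sigma$ and projectors $B(\sigma)$, for $\sigma\in\Sigma$, on a common space. For $x\in\Sigma^M$ and $h\in\mathbb R^M$, let
\[
H_{x,h}=\sum_{u=1}^Mh_u\kb uu\otimes B(x_u).
\]

\begin{theorem}\label{thm:dilution}
For each $\alpha\in(0,1/4]$, there is a distribution $\nu_\alpha$ on $[-\frac12,\frac12]$ with mean $0$ and variance $\alpha^2$ such that the following holds. Let $\mathcal D\subseteq\Sigma^M$ and $F:\mathcal D\to\{0,1\}$. Suppose that for every $x\in\mathcal D$, an algorithm run on $H_{x,h}$ outputs $F(x)$ with probability at least $3/5$, averaged over $h\sim\nu_\alpha^{\otimes M}$. Then its total evolution time is $\Omega(Q(F)/\alpha)$. If it is a forward algorithm, its total evolution time is $\Omega(Q(F)/\alpha^2)$.
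\end{theorem}

We first construct $\nu_\alpha$. On $\ell^2$, with basis $e_0,e_1,\dots$, let $Se_j=e_{j+1}$ and $A=S+S^\dagger$. Let $v=\frac{\sqrt3}2\sum_j(i/2)^je_j$, which is a unit vector. On $\mathcal K=\C\ket\bot\oplus\ell^2$, with $A\ket\bot=0$, define
\[
\mathsf h=\tfrac18A+\alpha\big(\kb v\bot+\kb\bot v\big).
\]
Let $\nu_\alpha$ be the spectral measure of $\mathsf h$ in the state $\ket\bot$. It has the required support and moments, because $\norm{\mathsf h}\le\frac14+\alpha$ and $\mathsf h\ket\bot=\alpha\ket v$.

\begin{lemma}\label{lem:comm}
There is a bounded $Y\succeq0$ on $\mathcal K$ with $Y\ket\bot=0$ and $i[\mathsf h,Y]\preceq800\alpha^2I-\frac1{32}\kb vv$.
\end{lemma}
\begin{proof}
Take $Y=3I+i(S-S^\dagger)-\kb vv$ on $\ell^2$, and extend it by zero. It is positive semidefinite since $\norm{S-S^\dagger}\le2$. We have
\[
[S^\dagger,S]=\kb{e_0}{e_0},\qquad S^\dagger v=\tfrac i2v,\qquad Sv=-2iv+i\sqrt3e_0 .
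\]
These give $iAv=\frac32v-\sqrt3e_0$ and $Yv=\frac92v-\sqrt3e_0$, and then
\begin{align*}
i[A,Y]&=-2\kb{e_0}{e_0}-3\kb vv+\sqrt3\big(\kb{e_0}v+\kb v{e_0}\big)\\
&\preceq-\tfrac12\big(\kb{e_0}{e_0}+\kb vv\big).
\end{align*}
For a unit vector $\xi$, put $\kappa^2=|\ip{e_0,\xi}|^2+|\ip{v,\xi}|^2$. Then $|\ip{Yv,\xi}|\le5\kappa$, and so
\[
\ip{\xi,i[\mathsf h,Y]\xi}\le-\kappa^2/16+10\alpha\kappa\le800\alpha^2-\kappa^2/32.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilution}]
Attach $M$ copies of $\mathcal K$ in the state $\ket\bot$, and replace each $h_u$ by $\mathsf h$ acting on the $u$th copy. By the spectral theorem, the output distribution is unchanged. Let $\psi_x(t)$ be the joint state after evolution time $t$. During an evolution with control $\Lambda$, its generator is
\[
\sum_uE_{x,u}\otimes\mathsf h_u,\qquad E_{x,u}=\Lambda\otimes\kb uu\otimes B(x_u).
\]
Define $\omega_x(t)=\sum_u\norm{(E_{x,u}\otimes\kb\bot v_u)\psi_x(t)}^2$, which is at most $1$.

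In a forward algorithm, the $E_{x,u}$ for different $u$ are orthogonal projectors. By Lemma~\ref{lem:comm}, the expectation of $\sum_uY_u$ then has derivative at most $800\alpha^2-\omega_x/32$. This expectation starts at zero, is nonnegative, and is unaffected by the algorithm's own unitaries. So for forward algorithms,
\begin{equation}\label{eq:decay}
\int_0^{\Tc}\omega_x(t)\,dt\le(160\alpha)^2\,\Tc .
\end{equation}

Next we label each excited register with its input symbol. Let $W_\sigma$ be the isometry that fixes $\ket\bot$ and maps $\xi\in\ell^2$ to $\xi\otimes\ket\sigma\in\ell^2\otimes\C^\Sigma$. Put $W_x=\bigotimes_uW_{x_u}$ and $\phi_x=W_x\psi_x$. Then $W_x^\dagger W_y$ is the product of $\kb\bot\bot_u$ over the positions with $x_u\ne y_u$. In the derivative of $\ip{\phi_x,\phi_y}$, the positions with $x_u=y_u$ cancel. At the others we use $\mathsf h\ket\bot=\alpha\ket v$. This gives
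\[
\frac d{dt}\ip{\phi_x,\phi_y}=i\alpha\sum_{u:\,x_u\ne y_u}\big(\ip{a_{x,u},b_{y,u}}-\ip{b_{x,u},a_{y,u}}\big),
\]
where $a_{x,u}=W_x(E_{x,u}\otimes\kb\bot v_u)\psi_x$ and $b_{x,u}=W_x\kb uu\psi_x$. Note that $\sum_u\norm{a_{x,u}}^2=\omega_x$ and $\sum_u\norm{b_{x,u}}^2=1$.

Take $\Gamma$ from Fact~\ref{fact:adv}, and a real unit eigenvector $\delta$ with eigenvalue of modulus $\norm\Gamma$. Let $\mathcal W(t)=\sum_{x,y}\Gamma_{xy}\delta_x\delta_y\ip{\phi_x,\phi_y}$. The algorithm's own unitaries preserve $\mathcal W$, and $|\mathcal W(0)|=\norm\Gamma$. The norm conditions on $\Gamma$ and Cauchy--Schwarz give
\begin{equation}\label{eq:rate}
|\mathcal W'(t)|\le2\alpha\Big(\sum_x\delta_x^2\,\omega_x(t)\Big)^{1/2}.
\end{equation}
At the end, split $\phi_x=g_x+w_x$ into its components with the correct and the wrong output. If $F(x)\ne F(y)$, then $\ip{\phi_x,\phi_y}=\ip{g_x,w_y}+\ip{w_x,g_y}$. Hence $|\mathcal W(\Tc)|\le2\sqrt{\frac35\cdot\frac25}\,\norm\Gamma\le0.98\norm\Gamma$.

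Integrating~\eqref{eq:rate} with $\omega_x\le1$ gives $\norm\Gamma/50\le2\alpha\Tc$. For forward algorithms, \eqref{eq:decay} and Cauchy--Schwarz in $t$ give $\norm\Gamma/50\le320\alpha^2\Tc$.
\end{proof}

\section{Property Testing}\label{sec:testing}
The testers in this section work for all $n$, all $k\ge1$ and all $0\le\eps_1<\eps_2<1$.

\subsection{Forward Evolution}
\begin{theorem}\label{thm:forward}
Pauli dimensionality $k$ and being a $k$-junta each have an $(\eps_1,\eps_2)$-tolerant tester with $O(k/(\eps_2-\eps_1)^2)$ queries and total forward evolution time. It uses only non-adaptive Bell sampling at integer times.
\end{theorem}

Let $q_j(G)$ be the probability that a Bell sample from $e^{-iHj}$ lies outside $G$. We first express the tail weight in terms of these probabilities.

\begin{lemma}\label{lem:cos}
Let $w_j=8(-1)^{j+1}\sin^2(j/2)/j^4$. For every subgroup $G$,
\[
T_H(G)=\sum_{j\ge1}w_jq_j(G),\qquad q_j(G)\le j^2T_H(G),\qquad q_1(G)\ge T_H(G)/2 .
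\]
\end{lemma}
\begin{proof}
Let $R$ be a uniformly random Pauli commuting with all of $G$. Each $P\notin G$ anticommutes with $R$ with probability $1/2$, so $T_A(G)=\frac12\E\norm{[A,R]}_2^2$ for every $A$. In an eigenbasis of $H$,
\[
\norm{[f(H),R]}_2^2=2^{-n}\sum_{a,b}|f(\lambda_a)-f(\lambda_b)|^2|R_{ab}|^2 .
\]
So there is a random variable $x=\lambda_a-\lambda_b\in[-2,2]$ with $T_H(G)=\E[x^2/2]$ and $q_j(G)=\E[1-\cos jx]$ for all $j$. On this interval, $x^2/2=\sum_jw_j(1-\cos jx)$ by~\cite[Appendix A]{KK}. Also $1-\cos jx\le j^2x^2/2$ and $1-\cos x\ge x^2/4$ there.
\end{proof}

\begin{lemma}\label{lem:pool}
Let $v,\delta>0$ and $\gamma\in(0,1/2)$. From $O(k\log(1/\gamma)/(v\delta^2))$ samples of a distribution $p$ on $\Pn$, we can estimate $\min\{v,p(G^c)\}$ to within $\delta v$ for all $G\in\Sc$, with probability $1-\gamma$. No samples are used if $\delta\ge1$.
\end{lemma}
\begin{proof}
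If $\delta\ge1$ or $\delta v\ge1$, output $0$. Otherwise, if $v>1/2$, apply the additive case of Fact~\ref{fact:uc} with accuracy $\delta v$.

If $v\le1/2$, group the samples into blocks of size $b=\lfloor1/(2v)\rfloor$. A block lies in $G$ with probability $(1-p(G^c))^b$. By Fact~\ref{fact:vc} and the additive case of Fact~\ref{fact:uc}, $O(k\log(1/\gamma)/\delta^2)$ blocks estimate all of these probabilities to within $\delta/8$. On $[0,v]$, the map $q\mapsto(1-q)^b$ has slope at least $b/2\ge1/(8v)$ in absolute value. Clip each estimate to $[(1-v)^b,1]$ and invert this map.
\end{proof}

The tester has two steps.
\begin{enumerate}
\item For each $j\ge1$, apply Lemma~\ref{lem:pool} to Bell samples from $e^{-iHj}$, with $v_j=6j^2\eps_2^2$, $\delta_j=\rho\sqrt j/300$ and $\gamma_j=1/(10j^2)$. Call the estimates $\wh q_j(G)$. Only finitely many $j$ need samples.
\item Accept if and only if some $G\in\Sc$ has $\wh q_1(G)\le2\eps_2^2$ and $\sum_jw_j\wh q_j(G)\le(\eps_1^2+\eps_2^2)/2$.
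\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
All the estimates are accurate with probability at least $2/3$, and we assume that they are. If $\wh q_1(G)\le2\eps_2^2$, then $q_1(G)\le3\eps_2^2$. Lemma~\ref{lem:cos} then gives $T_H(G)\le6\eps_2^2$ and $q_j(G)\le v_j$ for all $j$. For such $G$,
\[
\Big|\sum_jw_j\wh q_j(G)-T_H(G)\Big|\le\sum_j\frac{8\delta_jv_j}{j^4}=\frac{48\rho\eps_2^2}{300}\sum_jj^{-3/2}<\frac{\eps_2^2-\eps_1^2}2 .
\]
So the tester accepts only if some $G$ has $T_H(G)<\eps_2^2$. Conversely, if $T_H(G)\le\eps_1^2$, then $\wh q_1(G)\le2\eps_2^2$ and $G$ passes both checks. The total time is
\[
\sum_jj\cdot O\Big(\frac{k\log(10j^2)}{j^3\eps_2^2\rho^2}\Big)=O\Big(\frac k{\eps_2^2\rho^2}\Big),
\]
which is the claimed bound by~\eqref{eq:rho}. Every query takes time at least $1$.
\end{proof}

\subsection{Time Reversal}
\begin{theorem}\label{thm:reverse}
With time reversal, Pauli dimensionality $k$ and being a $k$-junta each have an $(\eps_1,\eps_2)$-tolerant tester with total evolution time $\wt O(k\eps_2/(\eps_2-\eps_1)^2)$.
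\end{theorem}

For a list $E$ of Paulis, let $\rk E$ be the smaller of $k+1$ and the dimension of the span of their vectors. Treating repeated Paulis as distinct elements, this is a matroid rank function. A \emph{flat} of $E$ is a subset whose rank increases when any other element of $E$ is added. For $G\in\Sc$, the set $E\cap G$ is a flat. Our first lemma halves a list while nearly preserving the number of elements outside each $G$.

\begin{lemma}\label{lem:halve}
Let $N\ge100$, $\delta\in(0,1)$, $\tau=\lceil20\delta^{-2}\ln(N+1)\rceil$ and $R=\lceil\tau\ln N\rceil+1$. Process a list $E$ of length at most $N$ using $R$ initially empty bins. Store each element in the first bin whose rank it increases, if there is one. Let $W$ be the stored elements, and let $E'$ contain each other element independently with probability $1/2$. With probability at least $1-N^{-2}$, for all $G\in\Sc$,
\[
\big|\,|W\setminus G|+2|E'\setminus G|-|E\setminus G|\,\big|\le\delta|E\setminus G| .
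\]
\end{lemma}
\begin{proof}
Let $F\subseteq E$ minimize $|E\setminus F|+\tau\rk F$. Then
\begin{align}
|A|&\le\tau(\rk(F\cup A)-\rk F)&&\text{for }A\subseteq E\setminus F,\label{eq:sparse}\\
|F\setminus A|&\ge\tau(\rk F-\rk A)&&\text{for }A\subseteq F.\label{eq:dense}
\end{align}
Each bin is a basis of the elements not in earlier bins. If $A$ is the part of $E\setminus F$ not in earlier bins, the bin thus contains at least $\rk(F\cup A)-\rk F\ge|A|/\tau$ elements of $A$, by~\eqref{eq:sparse}. Since $N(1-1/\tau)^R<1$, we get $E\setminus W\subseteq F$.

For an integer $\lambda\ge1$, we count the flats $S$ of $F$ with $|F\setminus S|\le\lambda\tau$. Start with the flat $A$ of rank zero. While $d=\rk F-\rk A$ exceeds $\lambda$, add a uniformly random element of $F\setminus A$ and take the closure in $F$. By~\eqref{eq:dense}, the new element is in $S$ with probability at least $1-\lambda/d$. So the final $A$ lies in $S$ with probability at least $\prod_{d=\lambda+1}^{\rk F}(1-\lambda/d)\ge N^{-\lambda}$. Every flat containing the final $A$ is generated by $A$ and at most $\lambda$ more elements. Hence there are at most $(N+1)^{2\lambda}$ such $S$.

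The error for $G$ is a sum of independent signs over $(E\setminus W)\setminus G$. It depends only on the flat $S=F\cap G$ of $F$, and it has at most $|F\setminus S|\le|E\setminus G|$ terms. If $S=F$, it vanishes. Otherwise $|F\setminus S|\ge\tau$ by~\eqref{eq:dense}, so $\lambda=\lceil|F\setminus S|/\tau\rceil$ satisfies $|F\setminus S|\ge\lambda\tau/2$. By Hoeffding's inequality, the error exceeds $\delta|F\setminus S|$ with probability at most $2(N+1)^{-5\lambda}$. A union bound over $S$ and $\lambda$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:sampler}
Let $v,\xi\in(0,1]$, and suppose that measuring $U\ket0$ yields a sample from a distribution $p$ on $\Pn$. With $\wt O(k/(\xi^2\sqrt v))$ uses of $U$ and $U^\dagger$, we can distinguish $\min_{G\in\Sc}p(G^c)\le(1-\xi)v$ from $\min_{G\in\Sc}p(G^c)\ge v$ with error at most $1/3$.
\end{lemma}
\begin{proof}
We first describe a classical process. By Facts~\ref{fact:vc} and~\ref{fact:uc}, there is $N=\wt O(k/(v\xi^2))$, with $N\ge100$, such that $N$ samples estimate every $p(G^c)$ to within $\frac\xi{20}\max\{v,p(G^c)\}$ with probability $0.99$. Let $J=\lceil\log_2(100N)\rceil$ and $\delta=\xi/(40J)$. Pass a stream $E_0$ of samples through $J$ copies of the procedure in Lemma~\ref{lem:halve}. Level $j$ receives $E_j$, stores $W_j$, and passes on $E_{j+1}$, one element at a time. However long the stream is, at most $K=JR(k+1)=\wt O(k/\xi^2)$ elements are stored. The \emph{candidate} of a state of the bins is a $G\in\Sc$ that minimizes $\sum_j2^j|W_j\setminus G|$.

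Consider the state after $N$ samples. With probability $0.98$, the list $E_J$ is empty and Lemma~\ref{lem:halve} holds at every level. In that case $\sum_{i<j}2^i|W_i\setminus G|+2^j|E_j\setminus G|$ changes by a factor within $1\pm\delta$ at each step in $j$. So $\sum_j2^j|W_j\setminus G|$ is within a factor $1\pm\xi/20$ of $|E_0\setminus G|$, for every $G$. If $\min_Gp(G^c)\le(1-\xi)v$, it follows that with probability $0.97$ the candidate satisfies $p(G^c)\le(1-\xi/2)v$.

The bins change only when an element is stored. Let $\pi_t$ be the probability, given the current bins, that sample $t$ and its coin flips lead to a stored element. Fact~\ref{fact:aa} draws the next stored element and its level, with the correct distribution, at expected cost $O(1/\sqrt{\pi_t})$. Couple these draws with the stream. Up to a constant, the expected cost of reaching the state at time $N$ is
\[
\E\sum_{t\le N:\ t\text{ stored}}\pi_t^{-1/2}=\E\sum_{t\le N}\sqrt{\pi_t}\le\Big(N\,\E\sum_{t\le N}\pi_t\Big)^{1/2}\le\sqrt{NK}.
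\]
Run the draws with a total budget of $C\sqrt{NK}=\wt O(k/(\xi^2\sqrt v))$, and list the candidates of the at most $K+1$ states visited. With probability $0.99$, the state at time $N$ is among them.

It remains to decide whether some listed $G$ has $p(G^c)\le(1-\xi/2)v$, or all have $p(G^c)\ge v$. Test a random candidate using Fact~\ref{fact:aa}, with the error reduced to $1/(100(K+1))$. This accepts with probability at least $1/(2(K+1))$ in the first case, and at most $1/(100(K+1))$ in the second. Applying Fact~\ref{fact:aa} to this test separates the cases at cost $\wt O(\sqrt K/(\xi\sqrt v))$, which is within the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Let $\gamma=(\eps_2-\eps_1)/4$. By~\cite[Section 4]{KK}, evolution time $O(\log(2/\gamma))$ suffices to implement a unitary whose zero block is $\wt H/\lambda$, where $1\le\lambda=O(\log^2(2/\gamma))$ is known and $\norm{\wt H-H}_2\le\gamma$. Time reversal gives its inverse at the same cost. Apply it to half of a maximally entangled state. Output a Bell measurement if the ancillas are zero, and the identity Pauli otherwise.

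This samples from a distribution with $p(G^c)=T_{\wt H}(G)/\lambda^2$. Moreover, $T_{\wt H}(G)^{1/2}$ is within $\gamma$ of $T_H(G)^{1/2}$. Apply Lemma~\ref{lem:sampler} with $v=(\eps_2-\gamma)^2/\lambda^2$ and $\xi=(\eps_2-\eps_1)/(2\eps_2)$.
\end{proof}

\begin{corollary}\label{cor:boolean}
Let $0\le a<1/2$ and $0<\eps\le1/2$. With $\wt O(k/((1-2a)^2\sqrt\eps))$ quantum queries to $f:\F_2^n\to\{\pm1\}$, we can decide whether $f$ is $a\eps$-close to or $\eps$-far from the Boolean functions of Fourier dimension at most $k$, in relative Hamming distance.
\end{corollary}
\begin{proof}
One query samples from $p=\wh f^2$, which we view as a distribution on $Z$-strings. Let $g$ be the part of $f$ with frequencies in a subspace $G$. It is a conditional expectation of $f$, so $|g|\le1$. The nearest Boolean function with frequencies in $G$ is at distance $d=\frac12\E[1-|g|]$, while $p(G^c)=\E[1-g^2]\in[2d,4d]$. Apply Lemma~\ref{lem:sampler} with $v=2\eps$ and $\xi=1-2a$.
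\end{proof}

\section{Lower Bounds}\label{sec:lower}
We begin with a reduction that serves both properties. Let $1\le r\le k$, $M=2^r$ and $n\ge r+m$. For $x\in(\F_2^m)^M$, define
\[
\beta(x)=\min_V\Pr_u[x_u\notin V].
\]
Here $V$ ranges over the subspaces of $\F_2^m$ of dimension at most $k-r$. For juntas, only coordinate subspaces are allowed.

\begin{lemma}\label{lem:embed}
Let $\beta_0\in[1/4,1]$, $\eps_2\le1/32$ and $M\ge C(r+m)/(\eps_2-\eps_1)^4$. Let $F$ be the problem of distinguishing $\beta(x)\le\beta_0\max\{0,1-3\rho\}$ from $\beta(x)\ge\beta_0$. Every $(\eps_1,\eps_2)$-tolerant tester needs time $\Omega(Q(F)/\eps_2^2)$ with forward evolution, and $\Omega(Q(F)/\eps_2)$ with time reversal.
\end{lemma}
\begin{proof}
Set $\alpha^2=4(1+\rho)\eps_2^2/\beta_0$, so that $\alpha=\Theta(\eps_2)$ and $\alpha\le1/4$. Use $H_{x,h}$ with $B(y)=(I+Z^y)/2$ and $h\sim\nu_\alpha^{\otimes M}$, padded with idle qubits. Its norm is at most $1/2$, so the tester applies to it by Section~\ref{sec:model}. It is diagonal, with entries
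\[
g(u,z)=h_u(1+\chi_{x_u}(z))/2,\qquad(u,z)\in\F_2^r\times\F_2^m .
\]
Its squared distance from the property is $\min_WT(W)$, where $T(W)$ is the Fourier weight of $g$ outside $W$. The minimum is over subspaces $W\subseteq\F_2^{r+m}$ of dimension at most $k$, which for juntas are coordinate subspaces.

The $h_u$ are independent with mean zero, so
\[
\E_h\wh g(a,y)^2=\frac{\alpha^2}{4M}\,\E_u\big(\mathbf 1[y=0]+\mathbf 1[y=x_u]\big)^2 .
\]
This does not depend on $a$, and its sum over $(a,y)$ is at least $\alpha^2/2$. If $W=\F_2^r\times V$, then $\E_hT(W)=\frac{\alpha^2}4\Pr_u[x_u\notin V]$. Any other $W$ misses at least half of the pairs $(a,y)$ for each $y$, so $\E_hT(W)\ge\alpha^2/4$. Hence $\min_W\E_hT(W)=\frac{\alpha^2}4\beta(x)$.

For concentration, write $T(W)=\frac12\E_{d\in W^\perp}\Delta_d$, where $\Delta_d=\E_\zeta(g(\zeta)-g(\zeta+d))^2$. Changing one $h_u$ changes $\Delta_d$ by at most $2/M$. Apply McDiarmid's inequality and a union bound over the $2^{r+m}$ shifts. With probability $0.99$, every $T(W)$ is then within $(\eps_2-\eps_1)^2\le\rho\eps_2^2$ of its mean.

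Assume this event. If $\beta(x)\ge\beta_0$, the squared distance is at least $\eps_2^2$. If $\beta(x)\le\beta_0(1-3\rho)$, it is at most $((1+\rho)(1-3\rho)+\rho)\eps_2^2\le\eps_1^2$. If $\beta(x)=0$, it is exactly zero. So the tester computes $F$ with probability at least $0.66$, and Theorem~\ref{thm:dilution} applies.
\end{proof}

\begin{theorem}\label{thm:dim}
Let $0\le\eps_1<\eps_2\le1/32$ and $n>k\ge C\log\frac1{\eps_2-\eps_1}$. Every $(\eps_1,\eps_2)$-tolerant tester for Pauli dimensionality $k$ needs total evolution time $\Omega(k/(\eps_2-\eps_1)^2)$ with forward evolution, and $\Omega(k\eps_2/(\eps_2-\eps_1)^2)$ with time reversal.
\end{theorem}
\begin{proof}
Take $r=\lfloor k/2\rfloor$ and $m=k+1-r$, so that $\beta(x)=\min_{s\ne0}\Pr_u[s\cdot x_u=1]$. Set $\eta=\min\{1,6\rho\}$ and $\beta_0=(1-\eta/4)/2$. The assumption on $k$ gives the condition on $M$ in Lemma~\ref{lem:embed}. It also gives $M\ge Cm/\eta^2$ and $\eta\ge2^{-m/100}$.

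For uniform $x$, Hoeffding's inequality and a union bound give $\beta(x)\ge\beta_0$ with probability $0.99$. Now let $x\sim p_s^{\otimes M}$. If $\eta=1$, then $\beta(x)=0$. Otherwise, with probability $0.99$,
\[
\beta(x)\le(1-3\eta/4)/2\le\beta_0(1-\eta/2)=\beta_0(1-3\rho).
\]
So an algorithm for $F$ has advantage at least $1/4$ in Theorem~\ref{thm:lpn}, and $Q(F)=\Omega(k/\rho^2)$. Lemma~\ref{lem:embed} and~\eqref{eq:rho} give the result.
\end{proof}

\begin{theorem}\label{thm:junta}
Let $\eps_2\le1/32$, $0<\rho\le c$ and $\lambda=\log_2(1/\rho)$. Let $k\ge2^{C\sqrt\lambda}+C\log(1/\eps_2)$ and $n\ge2k$. Every $(\eps_1,\eps_2)$-tolerant tester for being a $k$-junta needs total evolution time at least
\[
\frac{k\,2^{-O(\sqrt\lambda)}}{(\eps_2-\eps_1)^2}\ \text{with forward evolution,}\qquad
\frac{k\,\eps_2\,2^{-O(\sqrt\lambda)}}{(\eps_2-\eps_1)^2}\ \text{with time reversal.}
\]
\end{theorem}
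\begin{proof}
Set $w=\lceil\sqrt\lambda\rceil$, $b=\lfloor k/(2w)\rfloor$, $r=k-wb$, $m=2wb$ and $\eta=5\cdot2^w\rho$. For small $c$, we have $w\ge4$ and $\eta<1$. Take $wb$ variables, divided into $w$ groups of size $b$. Index the coordinates of $\F_2^m$ by pairs $(j,\sigma)$ of a variable and a sign.

Let $M_0=\Theta(k/\rho^2)$ be a power of two, with a large enough implied constant. For each $i\le M_0$, choose a set $V_i$ with one uniformly random variable from each group. Given $y\in\{\pm1\}^{M_0}$, form a list as follows. For each $i$, and each of the $2^{w-1}$ assignments $\sigma\in\{\pm1\}^{V_i}$ with product $y_i$, include the indicator vector of $\{(j,\sigma_j):j\in V_i\}$. Repeat the list to obtain $x$ of length $M=2^r$. Since $r\ge k/2$, the assumption on $k$ ensures that $M\ge2^{w-1}M_0$ and that Lemma~\ref{lem:embed} applies. A query to $x$ costs $O(1)$ queries to $y$.

The quantity $1-\beta(x)$ is the largest fraction of the list supported in a set $J$ of $wb$ coordinates. For fixed $J$, random $V_i$ and uniform $y$, this fraction is an average of $M_0$ independent variables in $[0,1]$. If $J$ has $n_g$ coordinates belonging to group $g$, their mean is $\prod_g\frac{n_g}{2b}\le2^{-w}$. Put $\beta_0=1-2^{-w}-\rho$. Hoeffding's inequality and a union bound over at most $2^k$ sets give $\beta(x)\ge\beta_0$ with probability $0.999$. So with probability at least $0.9$ over the $V_i$, this holds with probability $0.99$ over $y$.

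Let $t=\lfloor b\,2^{-12\sqrt\lambda}/2\rfloor$. A given $\ell$ of the sets $V_i$ cover every variable an even number of times with probability at most $(\ell/b)^{w\ell/2}$, by a union bound over pairings in each group. The probability that this happens for some nonempty collection of at most $2t$ sets is at most
\[
\sum_{\ell=1}^{2t}\binom{M_0}\ell\Big(\frac\ell b\Big)^{w\ell/2}\le\sum_{\ell=1}^{2t}\Big[\frac{eM_0}b\Big(\frac\ell b\Big)^{w/2-1}\Big]^\ell\le\frac19 .
\]
Here we used $eM_0/b=O(w/\rho^2)\le\rho^{-3}/10$ and $(2t/b)^{w/2-1}\le\rho^3$.

Fix sets $V_i$ that have the property of the previous paragraph and contain no such collection. For uniform $s\in\{\pm1\}^{wb}$, the signs $a_i=\prod_{j\in V_i}s_j$ are then $2t$-wise independent. Draw $y_i$ with mean $\eta a_i$. The set $J=\{(j,s_j)\}_j$ supports a fraction $2^{1-w}\Pr_i[y_i=a_i]$ of the list, which has mean $2^{-w}+5\rho$. So with probability $0.99$,
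\[
\beta(x)\le\beta_0-3\rho\le\beta_0(1-3\rho).
\]

An algorithm for $F$ therefore distinguishes this $y$ from a uniform string with advantage at least $1/4$. The assumption on $k$ gives $t\ge2$ and $t2^{-t}/\eta<1/4$. By Theorem~\ref{thm:indep},
\[
Q(F)=\Omega(t/\eta^2)\ge k\rho^{-2}\,2^{-O(\sqrt\lambda)} .
\]
Lemma~\ref{lem:embed} and~\eqref{eq:rho} complete the proof.
\end{proof}

\end{document}
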